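# A Short Proof of the Shampoo Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shampoo preconditions a tensor-valued gradient with one matrix per mode. Gupta, Koren and Singer bounded its regret by comparing it with full-matrix AdaGrad through geometric means of matrices. We give a short, self-contained proof that makes no such comparison. Along each vector of a suitable eigenbasis of its current preconditioner, Shampoo satisfies the recursion of scalar AdaGrad as an inequality, and the regret bound follows by summation. The argument is the same for tensors of every order. It gives the original theorem with the rank of the gradients replaced by 1.

## 1 Introduction

Adaptive gradient methods rescale each step using the gradients seen so far. In one dimension their analysis takes a few lines. AdaGrad divides the gradient $g_t$ by a number $p_t$ satisfying $p_{t-1}^2+g_t^2=p_t^2$. Hence $g_t^2/p_t\le 2(p_t-p_{t-1})$, and the regret telescopes.

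Shampoo, introduced by Gupta, Koren and Singer [8], replaces $p_t$ by a Kronecker product of matrix roots, and its analysis is considerably longer. A singular value decomposition first bounds the outer product of the flattened gradient in terms of each mode, at the cost of a rank factor. These bounds are moved to a common ordering of the modes and merged by an inequality for matrix geometric means [2]. The resulting comparison with full-matrix AdaGrad is then used twice, before and after a be-the-leader argument over positive definite matrices.

We show that none of these steps is needed, because the one-dimensional argument applies to Shampoo directly. We prove the main theorem of [8], both for matrices (Theorem 7 there) and for tensors (Theorem 10 there), without the assumption on the rank. Beyond basic linear algebra, the only matrix fact we use is that taking roots preserves the semidefinite order. The original proof uses it too, and we include its short proof.

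### 1.1 Shampoo for matrices

For a parameter $W\in\mathbb R^{m\times n}$, a step size $\eta>0$ and $\epsilon>0$, the method is as follows.

> **Algorithm 1** (Shampoo for matrices [8]). Start from $W_1=0$, $L_0=\epsilon I_m$, $R_0=\epsilon I_n$. In round $t=1,\dots,T$, let $G_t=\nabla f_t(W_t)$ and set
> $$L_t=L_{t-1}+G_tG_t^\top,\qquad R_t=R_{t-1}+G_t^\top G_t,\qquad W_{t+1}=W_t-\eta L_t^{-1/4}G_tR_t^{-1/4}.$$

After flattening, this is a step along the gradient $g_t$ with preconditioner $P_t=L_t^{1/4}\otimes R_t^{1/4}$. This matrix has an orthonormal eigenbasis of product vectors $u=a\otimes b$. Our observation is that each of them satisfies

$$(u^\top P_{t-1}u)^2+(u^\top g_t)^2\le (u^\top P_tu)^2. \tag{1}$$

This is the scalar recursion above, with an inequality in the useful direction. The basis changes from round to round, but summing over it produces traces, which do not depend on the basis.

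### 1.2 Related work

The closest result is due to Jiang, Mhammedi, Mohri and Mokhtari [9, Theorem C.1], who reanalyze Shampoo for matrices. They remove the rank factor, measure the diameter in the spectral norm, and replace the product of traces by smaller products of Schatten norms. The removal of the rank for matrices is therefore theirs, and we do not improve their bound. Our contribution is the proof through (1), which covers all orders at once. We know of no earlier rank-free bound for non-diagonal Shampoo of order three or more.

Xie et al. [12] and An et al. [1] analyze a one-sided variant, with step $L_t^{-1/2}G_t$. One can reduce Algorithm 1 to that setting: split the sum of its gradient terms into two one-sided sums by Cauchy–Schwarz, and apply the trace inequality of matrix AdaGrad to each. This produces the quantity $\|L_T^{1/4}\|_F\|R_T^{1/4}\|_F$ that appears in the bound of [9], and a further comparison of norms returns to the bound of [8]. Our proof needs no one-sided sums, no comparison of norms and no trace inequality as an input. The trace inequality of full-matrix AdaGrad [7] comes out as the case of order one.

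Several ingredients are borrowed. The scalar estimate and the telescoping in Lemma 1 are standard [3, 7]. Computing in the eigenbasis of one matrix while applying Jensen's inequality to another is the device behind the trace inequalities of Peierls and Klein; see [5]. For diagonal preconditioners, where the basis is fixed, Chen et al. [6] obtain a rank-free bound by comparing an entry of the gradient with the slices containing it. Inequality (3) below is that comparison in a rotated basis. Vyas et al. [11] view a variant of Shampoo as a diagonal method in its own eigenbasis, and use this view to design an optimizer.

## 2 Background and technical tools

We write $A\succeq0$ when $A$ is symmetric positive semidefinite, and $A\preceq B$ when $B-A\succeq0$. Powers of such matrices are defined through their eigenvalues. We write $\|x\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. If $A\succeq0$, its largest eigenvalue is at most its trace, so $\|x\|_A^2\le\|x\|^2\operatorname{Tr}A$.

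### 2.1 Online convex optimization

In round $t$ a learner picks $w_t\in\mathbb R^d$, receives a convex loss $f_t$, and computes a gradient or subgradient $g_t$ of $f_t$ at $w_t$. Its regret against $w^\star$ is

$$\mathcal R_T=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(w^\star)\bigr).$$

Convexity is used only through $f_t(w_t)-f_t(w^\star)\le g_t^\top(w_t-w^\star)$.

### 2.2 Adaptive regularization in an eigenbasis

The first lemma turns (1) into a regret bound.

**Lemma 1.** Let $0\prec P_0\preceq P_1\preceq\dots\preceq P_T$ and $w_{t+1}=w_t-\eta P_t^{-1}g_t$. Suppose that, for each $t\ge1$, the matrix $P_t$ has an orthonormal eigenbasis whose members all satisfy (1). If $\|w_t-w^\star\|\le D$ for all $t\le T$, then

$$\mathcal R_T\le\Bigl(\frac{D^2}{2\eta}+\eta\Bigr)\operatorname{Tr}P_T.$$

*Proof.* For a member $u$ of the basis, put $p=u^\top P_tu$, $q=u^\top P_{t-1}u$ and $\gamma=u^\top g_t$. By (1) and $(p-q)^2\ge0$, we have $\gamma^2\le p^2-q^2\le2p(p-q)$. Divide by the eigenvalue $p$ and sum over the basis to get

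$$g_t^\top P_t^{-1}g_t\le2\operatorname{Tr}(P_t-P_{t-1}). \tag{2}$$

Let $x_t=w_t-w^\star$. Expanding $\|x_{t+1}\|_{P_t}^2$, and then using $P_t-P_{t-1}\succeq0$ and (2), gives

$$\begin{aligned}
2\eta\,g_t^\top x_t&=\|x_t\|_{P_t}^2-\|x_{t+1}\|_{P_t}^2+\eta^2g_t^\top P_t^{-1}g_t\\
&\le\|x_t\|_{P_{t-1}}^2-\|x_{t+1}\|_{P_t}^2+(D^2+2\eta^2)\operatorname{Tr}(P_t-P_{t-1}).
\end{aligned}$$

The right side telescopes. Since $\|x_1\|_{P_0}^2\le D^2\operatorname{Tr}P_0$, summing over $t$ yields $2\eta\,\mathcal R_T\le(D^2+2\eta^2)\operatorname{Tr}P_T$. ∎

### 2.3 Kronecker products

The Kronecker product of matrices $M_1,\dots,M_k$ has entries $(\bigotimes_iM_i)_{\alpha\beta}=\prod_i(M_i)_{\alpha_i\beta_i}$, with the index tuples $\alpha,\beta$ in lexicographic order. Vectors count as matrices with one column. The vector $\operatorname{vec}(G)$ lists the entries of a matrix or tensor $G$ in the same order. By the definition, products, transposes and traces of Kronecker products are computed factor by factor.

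**Lemma 2.** Let $0\preceq M_i\preceq N_i$ for $i=1,\dots,k$.

1. If each $u_i$ ranges over an orthonormal eigenbasis of $M_i$, then $\bigotimes_iu_i$ ranges over an orthonormal eigenbasis of $\bigotimes_iM_i$, and the eigenvalues multiply.
2. $0\preceq\bigotimes_iM_i\preceq\bigotimes_iN_i$.

*Proof.* Multiplying factor by factor gives the first claim, and hence $\bigotimes_iM_i\succeq0$. For the second, expand $\bigotimes_i(M_i+(N_i-M_i))$. One term is $\bigotimes_iM_i$, and every term is positive semidefinite. ∎

### 2.4 Classical inequalities

We use three textbook facts, all proved in Appendix B.

**Lemma 3.**

1. (Jensen) If $Q\succeq0$, $\|u\|=1$ and $s\ge1$, then $(u^\top Qu)^s\le u^\top Q^su$.
2. (Hölder) If $b_1,\dots,b_k,c\ge0$, then $\prod_ib_i^{1/k}+c\le\prod_i(b_i+c)^{1/k}$.
3. (Löwner [10]) If $0\preceq M\preceq N$ and $0<a<1$, then $M^a\preceq N^a$.

## 3 Analysis of Shampoo for matrices

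We treat matrices first because the notation is lighter. Section 4 contains this case and does not rely on the proofs given here.

**Theorem 4.** Let $f_1,\dots,f_T$ be convex, let $W^\star\in\mathbb R^{m\times n}$, and run Algorithm 1 with any $\eta>0$. If $D\ge\max_{t\le T}\|W_t-W^\star\|_F$, then

$$\mathcal R_T\le\Bigl(\frac{D^2}{2\eta}+\eta\Bigr)\operatorname{Tr}(L_T^{1/4})\operatorname{Tr}(R_T^{1/4}).$$

For gradients of rank at most $r\ge1$, the proof in [8] arrives at the larger coefficient $D^2/(2\eta)+\eta r$, which equals $\sqrt{2r}\,D$ at the step size $\eta=D/\sqrt{2r}$ chosen there. Theorem 4 therefore contains Theorem 7 of [8].

Put $P_t=L_t^{1/4}\otimes R_t^{1/4}$ and $g_t=\operatorname{vec}(G_t)$. The theorem rests on the following lemma.

**Lemma 5.** If $a$ and $b$ are unit eigenvectors of $L_t$ and $R_t$ respectively, then $u=a\otimes b$ satisfies (1).

*Proof.* Define $p,q,\gamma$ as in Lemma 1, and let $\ell=a^\top L_{t-1}a$ and $\rho=b^\top R_{t-1}b$. Since $\gamma=a^\top G_tb$, both $\|G_t^\top a\|$ and $\|G_tb\|$ are at least $|\gamma|$. By Jensen's inequality, $q^4\le u^\top P_{t-1}^4u=\ell\rho$. Together with $\ell+\rho\ge2\sqrt{\ell\rho}$, these give

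$$p^4=\bigl(\ell+\|G_t^\top a\|^2\bigr)\bigl(\rho+\|G_tb\|^2\bigr)\ge(\ell+\gamma^2)(\rho+\gamma^2)\ge\bigl(\sqrt{\ell\rho}+\gamma^2\bigr)^2\ge(q^2+\gamma^2)^2.\qquad∎$$

This also explains why the rank disappears. Lemma 9 of [8] states that $gg^\top\preceq r\,(GG^\top)\otimes I$, and the example $G=I_r$ shows that the factor $r$ is necessary there. On product vectors the same comparison holds with factor 1, and these are the only vectors we test.

*Proof of Theorem 4.* Comparing entries shows that $\operatorname{vec}(L_t^{-1/4}G_tR_t^{-1/4})=P_t^{-1}g_t$. The matrices $P_t^4=L_t\otimes R_t$ are nondecreasing by Lemma 2(2), so the $P_t$ are nondecreasing by Lemma 3(3). Lemmas 2(1) and 5 supply the eigenbases. Now apply Lemma 1 with $w_t=\operatorname{vec}(W_t)$ and $\operatorname{Tr}P_T=\operatorname{Tr}(L_T^{1/4})\operatorname{Tr}(R_T^{1/4})$. ∎

## 4 Shampoo for tensors

### 4.1 Notation and definitions

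Let $G\in\mathbb R^{n_1\times\dots\times n_k}$, where $k\ge1$.

- The matrix $\operatorname{mat}_i(G)$ has the entry $G_\alpha$ in row $\alpha_i$ and column $(\alpha_j)_{j\ne i}$, with columns in lexicographic order.
- The contraction $G^{(i)}=\operatorname{mat}_i(G)\operatorname{mat}_i(G)^\top$ is a positive semidefinite $n_i\times n_i$ matrix.
- The tensor $G\times_iM$ is defined by $\operatorname{mat}_i(G\times_iM)=M\operatorname{mat}_i(G)$.

The entry of $G\times_1M_1\cdots\times_kM_k$ at $\alpha$ is $\sum_\beta\prod_i(M_i)_{\alpha_i\beta_i}G_\beta$. Its vectorization is therefore $(\bigotimes_iM_i)\operatorname{vec}(G)$.

### 4.2 The algorithm

> **Algorithm 2** (Shampoo for tensors [8]). Start from $W_1=0$ and $H_0^i=\epsilon I_{n_i}$ for $i=1,\dots,k$. In round $t=1,\dots,T$, let $G_t=\nabla f_t(W_t)$ and set
> $$H_t^i=H_{t-1}^i+G_t^{(i)},\qquad W_{t+1}=W_t-\eta\,G_t\times_1(H_t^1)^{-1/(2k)}\cdots\times_k(H_t^k)^{-1/(2k)}.$$

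**Theorem 6.** Let $f_1,\dots,f_T$ be convex, let $W^\star\in\mathbb R^{n_1\times\dots\times n_k}$, and run Algorithm 2 with any $\eta>0$. If $D\ge\max_{t\le T}\|W_t-W^\star\|_F$, then

$$\mathcal R_T\le\Bigl(\frac{D^2}{2\eta}+\eta\Bigr)\prod_{i=1}^k\operatorname{Tr}\bigl((H_T^i)^{1/(2k)}\bigr).$$

To recover Theorem 10 of [8], suppose that $\operatorname{rank}\operatorname{mat}_i(G_t)\le r_i$ for all $i$ and $t$, and let $r=(\prod_ir_i)^{1/k}$. We may assume $r\ge1$, since otherwise all gradients vanish and $\mathcal R_T\le0$. At the step size $\eta=D/\sqrt{2r}$ of [8], our coefficient is $(r+1)D/\sqrt{2r}\le\sqrt{2r}\,D$. Hence

$$\mathcal R_T\le\sqrt{2r}\,D\prod_{i=1}^k\operatorname{Tr}\bigl((H_T^i)^{1/(2k)}\bigr).$$

At $\eta=D/\sqrt2$ the coefficient is $\sqrt2\,D$, whatever the ranks. As in [8], tuning $\eta$ in this way presupposes a value of $D$ that is valid for the resulting run. Theorem 6 itself holds for every step size.

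### 4.3 Analysis

Put $P_t=\bigotimes_i(H_t^i)^{1/(2k)}$ and $g_t=\operatorname{vec}(G_t)$.

**Lemma 7.** If $u_i$ is a unit eigenvector of $H_t^i$ for each $i$, then $u=\bigotimes_iu_i$ satisfies (1).

*Proof.* Let $p=u^\top P_tu$, $q=u^\top P_{t-1}u$, $\gamma=u^\top g_t$ and $b_i=u_i^\top H_{t-1}^iu_i$. For each $i$, the number $\gamma$ is the inner product of $\operatorname{mat}_i(G_t)^\top u_i$ with the unit vector $\bigotimes_{j\ne i}u_j$. Thus

$$\gamma^2\le u_i^\top G_t^{(i)}u_i. \tag{3}$$

By Jensen's inequality, $q^{2k}\le u^\top P_{t-1}^{2k}u=\prod_ib_i$. Applying this, then Lemma 3(2), then (3), we obtain

$$q^2+\gamma^2\;\le\;\prod_ib_i^{1/k}+\gamma^2\;\le\;\prod_i(b_i+\gamma^2)^{1/k}\;\le\;\prod_i(u_i^\top H_t^iu_i)^{1/k}\;=\;p^2.$$

The last equality holds because each $u_i$ is an eigenvector of $H_t^i$. ∎

*Proof of Theorem 6.* By Section 4.1, the vectors $w_t=\operatorname{vec}(W_t)$ satisfy $w_{t+1}=w_t-\eta P_t^{-1}g_t$. The matrices $P_t^{2k}=\bigotimes_iH_t^i$ are nondecreasing by Lemma 2(2), so the $P_t$ are nondecreasing by Lemma 3(3), starting from $P_0=\sqrt\epsilon\,I\succ0$. Lemmas 2(1) and 7 supply the eigenbases. Lemma 1 now gives the result, since $\operatorname{Tr}P_T=\prod_i\operatorname{Tr}((H_T^i)^{1/(2k)})$. ∎

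## Appendix A. Diagonal Shampoo

For large modes, the implementation in [8] keeps only the diagonal of $H_t^i$. The same proof covers any mixture of full and diagonal modes.

**Theorem 8.** Let $S\subseteq\{1,\dots,k\}$, and modify Algorithm 2 by setting $H_t^i=H_{t-1}^i+\operatorname{diag}(G_t^{(i)})$ for $i\in S$. Then Theorem 6 still holds. If $S$ contains every mode, it suffices that $D\ge\max_{t\le T}\|\operatorname{vec}(W_t-W^\star)\|_\infty$.

*Proof.* The increments of $H_t^i$ remain positive semidefinite. For $i\in S$, take the standard basis as the eigenbasis of $H_t^i$. Then $u_i^\top\operatorname{diag}(G_t^{(i)})u_i=u_i^\top G_t^{(i)}u_i$, so the proof of Lemma 7 is unchanged. If every mode is diagonal, so is every $P_t$. In Lemma 1 we may then use $\|x\|_A^2\le\|x\|_\infty^2\operatorname{Tr}A$, which holds for diagonal $A\succeq0$. ∎

This contains Theorem 13 of [8]. A rank-free bound for the fully diagonal case already appears in [6].

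## Appendix B. Additional proofs

The following standard arguments prove the three parts of Lemma 3.

*Part 1.* Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $Q$. The weights $(u^\top v_j)^2$ sum to 1, and the claim is the convexity of $\lambda\mapsto\lambda^s$ with these weights.

*Part 2.* The case $c=0$ is trivial. For $c>0$, the arithmetic–geometric mean inequality gives

$$\prod_i\Bigl(\frac{b_i}{b_i+c}\Bigr)^{1/k}+\prod_i\Bigl(\frac{c}{b_i+c}\Bigr)^{1/k}\le\frac1k\sum_i\frac{b_i}{b_i+c}+\frac1k\sum_i\frac{c}{b_i+c}=1.$$

*Part 3* (see [4, Chapter V]). Let $C=\int_0^\infty s^{a-1}(1+s)^{-1}\,ds$, which is finite and positive. Rescaling $s$ shows that $C\lambda^a=\int_0^\infty\frac{\lambda}{\lambda+s}\,s^{a-1}\,ds$ for $\lambda\ge0$. Therefore

$$C\,M^a=\int_0^\infty\bigl(I-s(M+sI)^{-1}\bigr)s^{a-1}\,ds.$$

The integrand is nondecreasing in $M$, because $x^\top(M+sI)^{-1}x=\max_y\{2x^\top y-y^\top(M+sI)y\}$ is nonincreasing in $M$ for every $x$. ∎
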